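# How Hard Is It to Choose What to Clean for Logistic Regression?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective conflict resolution repairs only those tuples or attributes of a training table that improve a classifier on validation data. Fan et al. proved both selection problems NP-hard, using a model with a Boolean formula built into it, and gave heuristics. This paper determines how far any algorithm can go for binary $\ell_2$-regularized logistic regression on unit-norm one-hot features, when each cell has one fixed repair.

Let $\lambda\le1$ be the regularization strength. We ask for a selection as accurate as the best selection is at margin $\gamma\le 1$, up to a fraction $\varepsilon$ of the validation tuples. We select tuples in randomized time $2^{O(\kappa)}$ times a polynomial, where

$$\kappa=\frac{1}{\lambda^{3/2}\gamma}+\frac{\sqrt{\ln(2/\varepsilon)}}{\lambda\gamma}.$$

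Under Gap-ETH, and for $\gamma$ below an absolute constant, this exponent is optimal in all three parameters, even with perfect repairs. Attributes are harder: under the same hypothesis, for fixed $\lambda$ and small $\gamma,\varepsilon$, their optimal exponent is $\Theta(\kappa^2)$.

## 1 INTRODUCTION

Conflict resolution (CR) corrects inconsistent values in a table. Fan et al. [9] report that CR helps a downstream classifier most when it is confined to *influential tuples* and *influential attributes*. They formulate the problems IT and IA of finding these, and prove both NP-hard. Their framework Rock4ML ranks tuples by influence functions and searches attribute sets with a genetic algorithm.

These results leave a wide gap. The hardness proofs use a model with one decision tree per clause of a formula. They say nothing about logistic regression, the default model in the experiments of [9]. The heuristics have no approximation guarantee. Yet repairs interact even in logistic regression.

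**Example 1:** Two training tuples have education PhD and a negative label. Their occupations are Sales and Farming, and CR would exchange these values. Consider a validation tuple with a PhD and a third occupation. If exactly one tuple is repaired, the two occupations coincide. The model then puts more of the blame on occupation and less on PhD, and the validation score rises. If both are repaired, the score returns to its original value. The score is thus an exclusive-or of two cleaning decisions. □

Can the heuristics be replaced by algorithms with guarantees? What must such guarantees cost? Are tuples and attributes equally hard to select?

**Contributions & Organization.** We answer these questions in the setting of Section 2. Below, $N$ is the input size, and lower bounds assume Gap-ETH and a sufficiently small margin $\gamma$.

*(1) An algorithm for tuples (Section 3).* We solve IT in randomized time $2^{O(\kappa)}N^{O(1)}$. The exponent does not depend on the number of training tuples or attributes.

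*(2) Matching lower bounds (Section 4).* Each term of $\kappa$ is necessary. The first comes from the interaction in Example 1 and is needed even with two validation tuples. The second comes from competition among many validation tuples.

*(3) A separation (Section 5).* For fixed $\lambda$ and small $\varepsilon$, the optimal exponent of IA is $\Theta(\kappa^2)$. If no validation tuple may be given up, IT is fixed-parameter tractable in $1/\lambda$ and $1/\gamma$, whereas IA needs time $N^{\Omega(1/\gamma^2)}$.

Sections 6–7 cover related and future work. Complete proofs are in Appendices A–D.

## 2 THE SELECTION PROBLEMS

**Datasets.** A training table $\mathcal B$ has $n$ tuples, $d$ categorical attributes and labels $y_t\in\{\pm1\}$. A validation table $\mathcal C$ has $m$ tuples and contains both labels.

CR is run once and yields a repaired table $\mathcal B^+$ with the same labels. This matches the pre-cleaning step of both algorithms in [9]. A *selection* is a set of rows (for IT) or columns (for IA) of $\mathcal B$ to be replaced by those of $\mathcal B^+$. In our lower bounds, $\mathcal B^+$ can be taken as the ground truth, so they hold for the perfect method Oracle of [9].

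**Model.** Let $x(t)$ be the one-hot encoding of $t$ divided by $\sqrt d$, so its Euclidean norm is $|x(t)|=1$. After a selection is applied, the model $\theta$ minimizes

$$\frac1n\sum_t\ln\big(1+e^{-y_t\langle\theta,x(t)\rangle}\big)+\frac\lambda2|\theta|^2 .$$

There is no intercept. The *score* of $t$ is $f(t)=\langle\theta,x(t)\rangle$, its *margin* is $y_tf(t)$, and the prediction is $+1$ iff $f(t)\ge0$. With $\sigma(z)=1/(1+e^{-z})$, the model is the unique solution of

$$\theta=\frac1{\lambda n}\sum_t\sigma(-y_tf(t))\,y_t\,x(t).\tag{1}$$

**Accuracy.** As in [9], $\mathrm{acc}$ is the macro-averaged $F_1$ score on $\mathcal C$. If $TP$ positive and $TN$ negative tuples are classified correctly, it equals $\frac{TP}{m+TP-TN}+\frac{TN}{m+TN-TP}$. This is nondecreasing in $TP$ and in $TN$. By monotonicity and by concavity, respectively,

$$2\min(TP,TN)/m\;\le\;\mathrm{acc}\;\le\;(TP+TN)/m.\tag{2}$$

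The *robust accuracy* $\mathrm{acc}_{\gamma,\varepsilon}$ counts as errors all validation tuples of margin below $\gamma$, together with the worst choice of fewer than $\varepsilon m$ further tuples.

**Problem.** The problems $\mathsf{IT}(\lambda,\gamma,\varepsilon)$ and $\mathsf{IA}(\lambda,\gamma,\varepsilon)$ are as follows.

- *Input:* $\mathcal B$, $\mathcal B^+$, $\mathcal C$, and rationals $\lambda,\gamma\in(0,1]$ and $\varepsilon\in(0,\frac12]$.
- *Output:* A selection $X$ and a number $a$.
- *Objective:* $\mathrm{acc}(X)\ge a\ge\max_{X^*}\mathrm{acc}_{\gamma,\varepsilon}(X^*)$.

For $\varepsilon=1/m$, no further tuple is given up. If also $\gamma\to0$, we recover the problems of [9], apart from zero scores. We write

$$\kappa_1=\frac1{\lambda^{3/2}\gamma},\qquad\kappa_2=\frac{\sqrt{\ln(2/\varepsilon)}}{\lambda\gamma},\qquad\kappa=\kappa_1+\kappa_2 .$$

Randomized algorithms succeed with probability at least $2/3$. Polynomial factors in the bit lengths of the parameters are suppressed.

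**Hypothesis.** A *gap formula* is a CNF formula with $\nu$ clauses, each on three distinct variables, in which each variable occurs at most $\Delta$ times. It is promised that either it is satisfiable, or every assignment falsifies at least $\delta\nu$ clauses.

For suitable constants $\Delta$ and $\delta$, deciding which case holds is NP-hard [3, 19]. *Gap-ETH* [8, 17], in its bounded-occurrence form, states that for suitable constants this takes randomized time $2^{\Omega(\nu)}$. The positive constants $c,\gamma_0,\varepsilon_0$ below depend only on $\Delta$ and $\delta$.

## 3 AN ALGORITHM FOR INFLUENTIAL TUPLES

**Theorem 1:** *$\mathsf{IT}(\lambda,\gamma,\varepsilon)$ can be solved in randomized time $2^{O(\kappa)}N^{O(1)}$. This holds for any feature vectors of norm at most 1.* □

**Naive approach.** One could guess the optimal model $\theta^*$ up to Euclidean distance $\gamma$. For fixed $\lambda$, this gives an exponent of order $1/\gamma^2$. But only the scores of $\theta^*$ matter, and these are much cheaper to guess.

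**Our approach.** We guess a random Gaussian combination of the training tuples. We then seek a fractional selection that nearly satisfies (1) near the guess, and round it.

Let $z_i^0,z_i^1$ be the vectors $y_tx(t)$ of the $i$-th tuple before and after repair. Put

$$\Sigma=\frac1n\sum_{i,b}z_i^b(z_i^b)^{\top},\qquad W=\lambda^{-1/2}+\sqrt{\ln(2/\varepsilon)},\qquad\zeta=\frac\gamma{100},\qquad s=\frac\zeta W .$$

Then $\operatorname{tr}\Sigma\le2$ and $1/(\lambda s)=100\kappa$. For $v\in\mathbb R^m$, let $\mathrm{top}(v)$ be the maximum of $\sum_jq_j|v_j|$ over probability vectors $q$ with all $q_j\le1/(\varepsilon m)$. For a model $v$, define

$$|v|_\Sigma=\sqrt{v^\top\Sigma v},\qquad\|v\|=|v|_\Sigma/\sqrt\lambda+\mathrm{top}\big((\langle v,x(u)\rangle)_{u\in\mathcal C}\big).$$

An *option* for tuple $i$ is a pair $(b,\tau)$. Here $b\in\{0,1\}$ says whether to repair the tuple, and $\tau$ is its intended margin, a multiple of $\lambda^2\zeta$ in $[-1/\lambda,1/\lambda]$. A *plan* $p$ gives each tuple a probability distribution over its options. For a guess $g$, define

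$$\varphi(p)=\frac1{\lambda n}\sum_{i,b,\tau}p_{i,b,\tau}\,\sigma(-\tau)z_i^b,\qquad \mathrm{err}_g(p)=\frac1n\sum_{i,b,\tau}p_{i,b,\tau}\big(\tau-\langle g,z_i^b\rangle\big)^2,$$

$$\Psi_g(p)=\|\varphi(p)-g\|+\mathrm{err}_g(p)/(\lambda\zeta).$$

The function $\Psi_g$ is convex in $p$.

**Algorithm.** If $n<800\kappa$, list all selections. Otherwise, repeat the following $\lceil16e^{300\kappa}\rceil$ times.

1. Draw $g$ from the Gaussian distribution $\mathcal N(0,(s/\lambda)\Sigma)$.
2. Find a plan $p$ with dyadic entries that minimizes $\Psi_g$ to within $\zeta$.
3. Round $p$ to one option per tuple (Appendix A), and list the resulting selection.

Finally, retrain on each listed selection and return the best.

**Proof sketch of Theorem 1:** A guess satisfies $\|g-\theta^*\|\le4\zeta$ with probability $e^{-O(\kappa)}$. For such a guess, the rounded plan has small $\Psi_g$ with probability at least $1/2$. A small $\Psi_g$ forces the retrained model to have nearly the scores of $g$. See Appendix A. □

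**Analyses.** The algorithm is polynomial whenever $\kappa=O(\log N)$. For $\varepsilon=1/m$ we have $\kappa_2\le\ln(2m)+(\lambda\gamma)^{-2}$. The time is then $2^{O((\lambda\gamma)^{-2})}N^{O(1)}$, which is fixed-parameter tractable. The constants are large, and we do not propose the algorithm for practical use.

## 4 LOWER BOUNDS FOR INFLUENTIAL TUPLES

We give one reduction for each term of $\kappa$. Both are deterministic and unconditional.

**Theorem 2:** *Given $\lambda$, $\gamma\le\gamma_0$ and a gap formula with at most $c\kappa_1$ clauses, one can build in time $\mathrm{poly}(\kappa_1)$ an instance of IT with $m=2$, $d=O(\lambda^{-1/2})$ and $n=O(\kappa_1\lambda^{-1/2})$ such that:*

- *if the formula is satisfiable, some selection gives both validation tuples margin at least $\gamma$;*
- *otherwise, every selection gives both of them margin at most $-\gamma$.* □

**Proof sketch:** We arrange many copies of Example 1 so that a validation score measures the size of a cut. Spreading the gadget over $\lambda^{-1/2}$ probe attributes yields the power $3/2$. See Appendix B. □

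In particular, for every fixed $\lambda$ it is NP-hard to distinguish optimal accuracy 1 from optimal accuracy 0, with constantly many attributes. Under Gap-ETH this takes time $2^{\Omega(n)}$, so the exponent of exhaustive search is optimal up to a constant factor.

**Theorem 3:** *Given $\lambda$, $\gamma\le\gamma_0$ and $\varepsilon\le\varepsilon_0$, a gap formula with at most $c\kappa_2$ clauses can be decided in time $\mathrm{poly}(\kappa_2,1/\varepsilon)$ with at most one call to $\mathsf{IT}(\lambda,\gamma,\varepsilon)$.* □

**Proof sketch:** We split the training table into $k$ groups. Selective repair lets each group write any $b$-bit codeword into the model, where $b=\Theta(\ln(1/\varepsilon))$. The codeword can be read at margin about $1/(\lambda k\sqrt b)$. So the selection carries $kb=\Theta(\kappa_2)$ bits, and the validation tuples check them. See Appendix C. □

**Corollary 4:** *Under Gap-ETH, no randomized algorithm solves IT in time $2^{o(\kappa)}N^{O(1)}$. This remains true on any one polynomial-time computable sequence $(\lambda_j,\gamma_j,\varepsilon_j)$ with $\gamma_j\le\gamma_0$, $\kappa=\Theta(j)$ and $\ln(1/\varepsilon_j)=o(j)$.* □

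**Proof:** If $\varepsilon>\varepsilon_0$, then $\kappa=O(\kappa_1)$. So for a formula with $\nu$ clauses, Theorem 2 or Theorem 3 applies at some $j=\Theta(\nu)$. The instance has size $2^{o(\nu)}$, and the supposed algorithm would decide the formula in time $2^{o(\nu)}$. □

## 5 INFLUENTIAL ATTRIBUTES ARE HARDER

**Theorem 5:** *(a) Given $\lambda$, $\gamma\le\gamma_0$ and $\varepsilon\le\varepsilon_0$, a gap formula with at most $c\ln(2/\varepsilon)/\gamma^2$ clauses can be decided in time $\mathrm{poly}(1/\lambda,1/\gamma,1/\varepsilon)$ with at most one call to $\mathsf{IA}(\lambda,\gamma,\varepsilon)$.*

*(b) $\mathsf{IA}(\lambda,\gamma,\varepsilon)$ can be solved in randomized time $2^{O((\ln(2/\varepsilon)+\lambda^{-2})/(\lambda\gamma)^2)}N^{O(1)}$.* □

**Proof sketch:** For (a), we reuse the validation table of Theorem 3. A selection of columns can superpose $k$ codewords at margin about $1/\sqrt k$. For (b), we sample attributes and try all decisions on the sample. See Appendix D. □

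Fix $\lambda$. Both exponents in Theorem 5 are then $\Theta(\kappa^2)$. As in Corollary 4, Gap-ETH rules out time $2^{o(\kappa^2)}N^{O(1)}$ for IA as $\gamma\to0$ with $\varepsilon\le\varepsilon_0$.

Now also fix $\gamma\le\gamma_0$, and take $\ln(2/\varepsilon)=\Theta(\gamma^2\nu)$ in (a). The instance has size $2^{O(\gamma^2\nu)}$, and a solution for $\varepsilon=1/m$ is a solution for every $\varepsilon$. Hence under Gap-ETH, IA with $\varepsilon=1/m$ needs time $N^{\Omega(1/\gamma^2)}$. For IT, the degree of the polynomial is an absolute constant.

## 6 RELATED WORK

**Choosing training data.** Zhang et al. [20] relax label debugging to a continuous bilevel problem. Influence-based greedy selection can fail because effects are not additive [13], and second-order group effects are studied in [5].

NP-hardness is known for tuple deletion under SGD training [11], and for label flipping when any consistent linear classifier may be returned [12]. Moitra and Rohatgi [18] give algorithms and ETH lower bounds for deletion in least squares, with exponents that grow with the dimension.

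**Learning with a margin.** Diakonikolas et al. [7] show that constant-factor proper agnostic learning of margin halfspaces has exponent $(1/\gamma)^{2\pm o(1)}$, under randomized ETH. They also reduce $k$-Clique to exact learning at margin $1/\sqrt k$. Appendices C and D adapt their encoding of vertices and edges as examples.

**Techniques.** We use the consistency graph of [10], exhaustive sampling [2], and kernel perturbation bounds in the style of [6]. Our guessing step is a Gaussian small-ball estimate (cf. [15]), proved by a relative-entropy calculation as in [14]. Our rounding combines the Gram–Schmidt walk [4] with bitwise rounding [16]. A related rounding with many options per item appears in [4].

This work differs from the above in three respects. (1) Its bounds concern the actual minimizer of a standard training objective. (2) For tuples, they match in regularization, margin and tolerance together, with no dependence on the dimension in the exponent. (3) They separate row cleaning from column cleaning.

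## 7 CONCLUSION

For regularized logistic regression with fixed repairs, and under Gap-ETH, we have determined the optimal exponent for selecting tuples at small margins. We have also shown that for fixed $\lambda$ the exponent for attributes is its square.

The lower bounds are worst-case. They use validation tables distributed differently from the training table, as the problem statements of [9] allow. Open topics include (1) validation data drawn from the clean training distribution, and (2) the exact dependence of IA on $\lambda$.

## REFERENCES

[1] N. Alon, L. Babai, A. Itai. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.

[2] S. Arora, D. Karger, M. Karpinski. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *JACM*.

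[4] N. Bansal, D. Dadush, S. Garg, S. Lovett. 2018. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *STOC*. arXiv:1708.01079.

[5] S. Basu, X. You, S. Feizi. 2020. On second-order group influence functions for black-box predictions. *ICML*.

[6] C. Cortes, M. Mohri, A. Talwalkar. 2010. On the impact of kernel approximation on learning accuracy. *AISTATS*.

[7] I. Diakonikolas, D. Kane, P. Manurangsi. 2019. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*.

[8] I. Dinur. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.

[9] W. Fan, X. Han, H. Khan, W. Ren, Y. Wang, M. Xie, Z. Xu. When does conflict resolution help downstream ML models? Full version.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. 1996. Interactive proofs and the hardness of approximating cliques. *JACM*.

[11] Z. Guo, P. Chen, Y. Fu, D. Miao. 2024. Data debugging is NP-hard for classifiers trained with SGD. arXiv:2408.01365.

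[12] N. Gupta, S. Prabhu S, S. Chakraborty, R. Venkatesh. 2025. On robustness of linear classifiers to targeted data poisoning. arXiv:2511.12722.

[13] Y. Hu, P. Hu, H. Zhao, J. Ma. 2024. Most influential subset selection: Challenges, promises, and beyond. *NeurIPS*.

[14] S. Kakade, A. Ng. 2004. Online bounds for Bayesian algorithms. *NIPS*.

[15] J. Kuelbs, W. Li. 1993. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*

[16] L. Lovász, J. Spencer, K. Vesztergombi. 1986. Discrepancy of set-systems and matrices. *European J. Combin.*

[17] P. Manurangsi, P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

[18] A. Moitra, D. Rohatgi. 2023. Provably auditing ordinary least squares in low dimensions. *ICLR*.

[19] C. Papadimitriou, M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *JCSS*.

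[20] X. Zhang, X. Zhu, S. Wright. 2018. Training set debugging using trusted items. *AAAI*.

## A PROOF OF THEOREM 1

A random vector $Y$ is *$s$-subgaussian* if $\mathbb E e^{\langle v,Y\rangle}\le e^{s^2|v|^2/2}$ for all $v$. We use four facts.

**(F1)** The function $\mathrm{top}$ is a norm. It is monotone in the absolute values of the entries, and at most their maximum. If $\mathrm{top}(v)<x$, then fewer than $\varepsilon m$ entries have $|v_j|\ge x$, since otherwise we could take $q$ uniform on those entries.

**(F2)** If each entry of a random $v\in\mathbb R^m$ is $s$-subgaussian, then $\mathbb E\,\mathrm{top}(v)\le s\sqrt{2\ln(2/\varepsilon)}$. Indeed, for $\mu>0$, Jensen's inequality gives

$$e^{\mu\mathbb E\,\mathrm{top}(v)}\le\frac1{\varepsilon m}\sum_j\mathbb E e^{\mu|v_j|}\le\frac2\varepsilon e^{\mu^2s^2/2},$$

and we optimize $\mu$. An $s$-subgaussian model $Y$ also has $\mathbb E|Y|_\Sigma^2\le2s^2$. Hence $\mathbb E\|Y\|\le2sW$. This holds for any value of $s$.

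**(F3)** Let $X^*$ maximize $\mathrm{acc}_{\gamma,\varepsilon}$. It suffices to list selections, one of which has $\mathrm{top}(f_X-f_{X^*})<0.9\gamma$ on $\mathcal C$.

To see this, compute the scores of each listed selection to within $\gamma/30$. Credit only tuples whose computed margin is at least $\gamma/20$; these are classified correctly. By (F1), the good selection is credited with all but fewer than $\varepsilon m$ of the tuples that have margin at least $\gamma$ under $X^*$. Return the selection of largest credited accuracy, with that accuracy as $a$.

**(F4)** [4, Theorem 1.3 of the arXiv version.] Given vectors $v_i$ of norm at most 1, a randomized polynomial-time algorithm finds signs $\chi_i$ such that $\sum_i\chi_iv_i$ is $\sqrt{40}$-subgaussian. By negating all signs with probability $1/2$, we may assume $\mathbb E\chi_i=0$.

Assume $n\ge800\kappa$, and let $\theta^*$ be the model of $X^*$. The proof has four steps.

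**(S1) A guess has $\|g-\theta^*\|\le4\zeta$ with probability at least $\frac14e^{-300\kappa}$.**

By (1), $\theta^*$ lies in the range of $\Sigma$, and $\langle\theta^*,v\rangle\le|v|_\Sigma/\lambda$ for all $v$. Work in an eigenbasis of this range, with eigenvalues $\mu_j>0$. Taking $v=\Sigma^{-1}\theta^*$ gives $\sum_j(\theta_j^*)^2/\mu_j\le\lambda^{-2}$.

The law $P$ of $g$ has independent centered coordinates with variances $V_j=s\mu_j/\lambda$. Let $Q$ be the product Gaussian with mean $\theta^*$ and variances $V_js^2/(V_j+s^2)$, which are at most $\min(V_j,s^2)$. Then

$$\mathrm{KL}(Q\|P)\le\frac12\sum_j\Big[\frac{(\theta_j^*)^2}{V_j}+\ln\Big(1+\frac{V_j}{s^2}\Big)\Big]\le\frac12\Big[\frac1{\lambda s}+\frac2{\lambda s}\Big]=150\kappa .$$

Under $Q$, the vector $g-\theta^*$ is $s$-subgaussian. By (F2) and Markov's inequality, the event $E=\{\|g-\theta^*\|\le4\zeta\}$ has $Q(E)\ge1/2$. The data processing inequality gives $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$, and the claim follows.

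Assume from now on that $E$ holds.

**(S2) Some plan has $\Psi_g\le30\zeta$.**

Give each tuple its version $b$ under $X^*$, and a $\tau$ within $\lambda^2\zeta$ of $\langle\theta^*,z_i^b\rangle$. This is possible because $|\theta^*|\le1/\lambda$. Call the plan $p^*$.

Since $\sigma$ is $\frac14$-Lipschitz, (1) gives $|\varphi(p^*)-\theta^*|\le\lambda\zeta/4$. As $\|v\|\le3|v|/\sqrt\lambda$, we get $\|\varphi(p^*)-g\|\le5\zeta$. Moreover,

$$\sqrt{\mathrm{err}_g(p^*)}\le\lambda^2\zeta+|\theta^*-g|_\Sigma\le5\sqrt\lambda\,\zeta .$$

So $\Psi_g(p^*)\le30\zeta$, and step 2 of the algorithm finds a plan $p$ with $\Psi_g(p)\le31\zeta$.

**(S3) Rounding.**

Let the entries of $p$ be multiples of $2^{-J}$. For $j=J,\dots,1$, we make them multiples of $2^{1-j}$ as follows.

For each tuple, an even number of entries are odd multiples of $2^{-j}$, since its entries sum to 1. Pair them up. To each pair associate half the difference of its two vectors $\sigma(-\tau)z_i^b$. Apply (F4) to all these vectors, and move mass $2^{-j}$ within each pair according to its sign. The result is again a plan, with the same expectation.

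Given the earlier rounds, round $j$ changes $\lambda n\varphi$ by a $2^{1-j}\sqrt{40}$-subgaussian vector. Since $40\sum_{j\ge1}4^{1-j}<64$, the final integral plan $\hat p$ has $\varphi(\hat p)-\varphi(p)$ subgaussian with parameter $8/(\lambda n)\le s$.

Now use (F2) and the linearity of $\mathrm{err}_g$ to get $\mathbb E\Psi_g(\hat p)\le33\zeta$. Hence $\Psi_g(\hat p)\le66\zeta$ with probability at least $1/2$.

**(S4) Retraining.**

Suppose $\Psi_g(\hat p)\le66\zeta$. Let $z_i$ and $\tau_i$ be the vector and margin chosen by $\hat p$, let $\varphi=\varphi(\hat p)$, and let $\theta$ be the retrained model. Put

$$e_i=\langle\varphi,z_i\rangle-\tau_i,\qquad D_i=\sigma(-\tau_i)-\sigma(-\langle\theta,z_i\rangle).$$

Since $\sigma$ is increasing and $\frac14$-Lipschitz, $D_i(\tau_i-\langle\theta,z_i\rangle)\le-4D_i^2$. By (1),

$$\lambda|\varphi-\theta|^2=\frac1n\sum_iD_i\langle\varphi-\theta,z_i\rangle\le\frac1n\sum_i(D_ie_i-4D_i^2)\le\frac1{16n}\sum_ie_i^2 .$$

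The root mean square of the $e_i$ is at most $|\varphi-g|_\Sigma+\sqrt{\mathrm{err}_g(\hat p)}\le75\sqrt\lambda\,\zeta$. Thus $|\varphi-\theta|\le19\zeta$. Passing from $\theta$ to $\varphi$, to $g$ and to $\theta^*$, the validation scores of $\theta$ and $\theta^*$ differ in $\mathrm{top}$ by at most $(19+66+4)\zeta<0.9\gamma$.

Each repetition therefore succeeds with probability at least $\frac18e^{-300\kappa}$, and (F3) applies with probability at least $1-e^{-2}$.

A tuple has $\mathrm{poly}(\kappa)$ options, so a repetition takes time $\mathrm{poly}(N,\kappa)$ by the ellipsoid method. Real quantities need only polynomially many bits, since the final inequality has slack $\zeta$. □

## B PROOF OF THEOREM 2

All our reductions use the following form of (1). Write $f(t)=\sum_A\omega(A,t[A])$, and put $\beta=1/(\lambda nd)$. The weights $\omega$ are the unique solution of

$$\omega(A,x)=\beta\sum_{t:\,t[A]=x}y_t\,\sigma(-y_tf(t)),\tag{3}$$

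where $t$ ranges over the training tuples. Values absent from training have weight 0. Groups of tuples that share no value give independent systems of equations.

A *private* value occurs in only one cell. The *twin* of a construction is a copy with fresh values and opposite labels. Under the corresponding selection, its scores are negated. We write $x\pm e$ for a quantity within $e$ of $x$.

**(1) A cut problem.** The nodes are the variables and, for each clause, a new variable $z$ and a new constant $F=\mathrm{false}$. For a clause $l_1\vee l_2\vee l_3$, create the triangles $(l_1,l_2,z)$ and $(\neg z,l_3,F)$. An edge is *cut* if its two literals have different truth values.

The best choice of $z$ cuts four of these six edges if the clause is satisfied, and two otherwise. Put $c^*=4\nu-\lceil\delta\nu\rceil$. The maximum cut is at least $c^*+\delta\nu$ if the formula is satisfiable, and at most $c^*-\delta\nu$ otherwise.

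There are $K$ nodes, with $\nu\le K\le5\nu$. Degrees are bounded, so we can color the edges with a constant number $D-1$ of colors, with distinct colors at each node.

Put $c_1=\delta/(12800D^2)$, and take $c\le c_1$ and $\gamma_0\le c_1\delta/(16D)$. Replacing the formula by disjoint copies of itself, we may assume $c_1\kappa_1/2\le\nu\le c_1\kappa_1$. Then

$$\delta\nu/(8D)\ge1/\lambda.\tag{4}$$

**(2) Schema.** Let $L=\lceil\lambda^{-1/2}\rceil$. There are $L$ attributes for each color, and $L$ probe attributes $P_1,\dots,P_L$. So $d=DL$.

**(3) Dataset and repairs.** For each node and each $j\le L$, create one negative and one positive tuple. Both have the value $*$ in $P_j$. An edge $e$ between literals $l$ and $l'$ is recorded, for every $j$, in all attributes of its color:

- The negative tuples of its two nodes hold $(e,\text{value of }l)$ and $(e,\text{value of }\neg l')$, respectively. A variable is read as false in the dirty tuple and as true in the repaired tuple. So the two tuples agree iff $e$ is cut.
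- The positive tuples use fresh values and are not changed by CR. Fix any set of $c^*$ edges. The first node holds $(e,0)'$. The second holds $(e,0)'$ if $e$ is in this set, and $(e,1)'$ otherwise.

All other cells are private. The validation tuple $u$ is positive, has $*$ in every probe attribute, and is private elsewhere. Finally, add the twin. Then $n=4KL$ and $m=2$. By symmetry it suffices to analyze $u$.

**(4) Counting agreements.** A selection defines one truth assignment for each $j$. Let $\chi_{e,j}$ be $1$ if both negative tuples of $e$ with index $j$ hold $(e,\text{true})$, $-1$ if both hold $(e,\text{false})$, and 0 otherwise. Put

$$\mathrm{val}=\sum_e\Big(\frac1L\sum_j\chi_{e,j}\Big)^2 .$$

By convexity, $\mathrm{val}$ is at most the maximum cut. Equality holds when all $L$ assignments are the same optimal one.

For a training tuple $t$, let $N_t$ count the pairs $(A,t')$ with $t'[A]=t[A]\ne*$, where $t'=t$ is allowed. All such $t'$ have the label of $t$, and $N_t\le2dL$.

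In one attribute, the two values of $e$ occur $n_0$ and $n_1$ times among negative tuples. Here $n_0+n_1=2L$ and $n_1-n_0=2\sum_j\chi_{e,j}$. They contribute $n_0^2+n_1^2=2L^2+2(\sum_j\chi_{e,j})^2$ to $\sum_tN_t$. The same count applies to positive tuples, and the two classes have equally many private cells. Hence

$$-\sum_ty_tN_t=2L^3(\mathrm{val}-c^*).\tag{5}$$

**(5) Solving the model.** Put $\eta=2\beta dL=1/(2\lambda K)$. By (4), $\eta\le1$. Write $\pi_j=\omega(P_j,*)$ and $\alpha_t=\sigma(-y_tf(t))$.

For a tuple $t$ with index $j$, (3) gives $y_tf(t)=y_t\pi_j+r_t$, where $r_t$ is $\beta$ times a sum of $N_t$ terms $\alpha_{t'}$. So $0\le r_t\le\eta$. Also,

$$\pi_j=\beta\sum_{t\text{ of index }j}y_t\alpha_t,\tag{6}$$

a sum over $K$ tuples of each label.

Suppose $\pi_j>\eta/2$. Then the positive tuples in (6) have $\alpha_t\le\sigma(-\eta/2)$, and the negative ones have $\alpha_t\ge\sigma(-\eta/2)$. So $\pi_j\le0$, a contradiction. By symmetry, $|\pi_j|\le\eta/2$.

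It follows that $|f(t)|\le2\eta$. Thus $\alpha_t=\frac12\pm\frac\eta2$ and $r_t=\beta N_t/2\pm\eta^2/2$. Using $\sigma(-x)=\frac12-\frac x4\pm\frac{|x|^3}{48}$, we obtain

$$\alpha_t=\frac12-\frac{y_t\pi_j}4-\frac{\beta N_t}8\pm\frac{\eta^2}2 .$$

Substitute this into (6), sum over $j$, and use (5). Since $f(u)=\sum_j\pi_j$,

$$\Big(1+\frac{\beta K}2\Big)f(u)=\frac{\beta^2L^3}4(\mathrm{val}-c^*)\pm\beta KL\eta^2=\beta L\eta\Big(\frac{\mathrm{val}-c^*}{8D}\pm\frac1{2\lambda}\Big).$$

**(6) The margin.** By (4), the last bracket is at least $\delta\nu/(16D)$ for a suitable selection if the formula is satisfiable. Otherwise it is at most $-\delta\nu/(16D)$ for every selection. Moreover,

$$\beta K=\frac1{4\lambda DL^2}\le1,\qquad\beta L\eta=\frac1{8D\lambda^2K^2L}\ge\frac1{400D\lambda^{3/2}\nu^2}.$$

In both cases $f(u)$ has the required sign, and $|f(u)|\ge c_1/(\lambda^{3/2}\nu)\ge\gamma$. □

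## C PROOF OF THEOREM 3

Parts (1)–(3) are shared with Appendix D.

**(1) A graph.** Let $r$ be the largest integer with $16\Delta\varepsilon\,128^r\le\delta$. For $\varepsilon\le\varepsilon_0=\delta/(2048\Delta)$, we have $r\ge1$ and $r=\Theta(\ln(2/\varepsilon))$. If $\nu<r$, decide the formula by brute force.

Otherwise, split the clauses into $k\le2\nu/r$ groups of at most $r$ clauses. A vertex is a group together with an assignment to its variables that satisfies its clauses. Reject if some group has no vertex. Join two vertices if their assignments conflict.

Each group has at most $q=8^r$ vertices, and degrees are at most $3r\Delta q$. If the formula is satisfiable, there is an independent set $I$ with one vertex in each group. Otherwise, the independence number $\alpha$ satisfies $(k-\alpha)r\ge\delta\nu$.

**(2) Validation table.** The schema has three parts of $b$ attributes each. Every vertex $v$ will get a string $[v]$ of $b$ values. Let $O$ be the string consisting of $b$ copies of a special value $o$, and put $p_{uv}=([u],[v],O)$.

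The table contains $p_{vv}$ with label $+1$ for every vertex. It contains $p_{uv}$ with label $-1$ for each of the $M$ ordered pairs of adjacent vertices. Add the twins of both the validation table and the training table. Then $m\le2kq(1+3r\Delta q)\le16\Delta\nu q^2$, so $\varepsilon m<\delta\nu/r$.

*Unsatisfiable case.* Every linear model has $f(p_{uv})+f(p_{vu})=f(p_{uu})+f(p_{vv})$. Let $U$ be the set of vertices $v$ whose $p_{vv}$ is classified correctly. Each edge inside $U$ forces an error on $p_{uv}$ or $p_{vu}$.

The size of $U$ minus its number of edges is at most $\alpha$. So at most $\alpha+M$ tuples are correct, and the same holds in the twin. By (2), every selection has

$$\mathrm{acc}\le2(\alpha+M)/m<2(k+M)/m-2\varepsilon .$$

*Satisfiable case.* Call a selection *good* if it gives margin at least $\gamma$ to all $p_{vv}$ with $v\in I$, to all edge tuples, and to their twins. Each class then has at least $k+M$ such tuples. By (2), $\mathrm{acc}_{\gamma,\varepsilon}\ge2(k+M)/m-2\varepsilon$.

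Hence the output $a$ decides the formula, provided that a good selection exists in the satisfiable case.

**(3) A criterion for goodness.** Let $0<h\le1$ and $0<\rho_0\le1/100$. Suppose a selection yields $f(p_{uv})=\rho(\xi_u+\xi_v)-\tau$, where:

- $2\rho_0\sigma(-3\rho_0)\le\rho\le\rho_0$;
- $\tau=3h\rho_0\,\sigma(-3\tau)$;
- $\xi_v=h\pm h/100$ for $v\in I$, and $\xi_v\le h/10$ for $v\notin I$.

Since $\sigma(-x)\ge\frac12-\frac x4$ for $x\ge0$, we have $\rho\ge0.98\rho_0$ and $1.46\le\tau/(h\rho_0)\le1.5$. So $f(p_{vv})\ge0.44h\rho_0$ for $v\in I$. Every edge has an endpoint outside $I$, so its tuples have $f(p_{uv})\le-0.35h\rho_0$. Applied to both copies, the selection is therefore good if $h\rho_0\ge3\gamma$.

We also need a moment bound. Let $Y=\sum_ja_j\chi_j$ for 4-wise independent uniform signs $\chi_j$. Then $\mathbb EY^4\le3|a|^4$, and Hölder's inequality gives

$$\mathbb E|Y|\ge|a|/\sqrt3.\tag{7}$$

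**(4) Training table and repairs.** Let $b$ be the least odd integer above $200\ln q$. Give each vertex a codeword $c_v\in\{\pm1\}^b$ such that $\langle c_u,c_v\rangle\le b/10$ for distinct vertices of the same group. Greedy choice works in time $\mathrm{poly}(\nu,2^b)$: by Hoeffding's inequality, each codeword excludes at most a fraction $e^{-b/200}\le1/q$ of all vectors.

For a group $i$ and $s\in\{\pm1\}^b$, let $[i,s]$ be the string with value $(i,s_j)$ in position $j$. Put $[v]=[i,c_v]$ for $v$ in group $i$. Define

$$Z=\sum_{s\in\{\pm1\}^b}\Big|\sum_js_j\Big|=2b\binom{b-1}{(b-1)/2}.$$

By (7), $2^b\sqrt{b/3}\le Z\le b2^b$. The training table contains:

- for each $i$, each $s$ and each label $y$, the tuple $([i,s],[i,s],[i,s])$ with label $y$, whose repair replaces $s$ by $-s$;
- $3Z/(2b)$ negative tuples $(O,O,O)$, which CR leaves unchanged.

With the twin, this makes at most $7k2^b$ tuples. Pad the table with unchanged tuples of private values to $n=\lfloor Z/(18\lambda\gamma b)\rfloor$.

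Padding is possible if $k\sqrt b\le1/(220\lambda\gamma)$. This follows from $\nu\le c\kappa_2$ for small $c$, since $k\sqrt b=O(\nu/\sqrt r)$. The instance has size $\mathrm{poly}(\kappa_2,1/\varepsilon)$.

Put $h=1$ and $\rho_0=\beta Z/2=Z/(6\lambda nb)$. Then $3\gamma\le\rho_0\le6\gamma$, so $\rho_0\le1/100$ if $\gamma_0\le1/600$.

**(5) A good selection.** In group $i$, let $w$ be the codeword of the vertex in $I$. Repair exactly the tuples with $y\langle s,w\rangle<0$. Afterwards each $s$ occurs twice, both times with label $\operatorname{sgn}\langle s,w\rangle$.

We claim that, in position $j$ of each part, the value $(i,x)$ has weight $\rho xw_j/b$ for a suitable $\rho$. These weights give the tuple of $s$ the score $3\rho\langle s,w\rangle/b$. With the odd function $\psi(z)=\operatorname{sgn}(z)\,\sigma(-3\rho|z|/b)$, the right side of (3) equals

$$2\beta\sum_{s:\,s_j=x}\psi(\langle s,w\rangle)=\beta x\sum_ss_j\,\psi(\langle s,w\rangle)=\frac{\beta xw_j}b\sum_s\langle s,w\rangle\,\psi(\langle s,w\rangle).$$

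The first equality uses the symmetry $s\mapsto-s$. The second holds because $\sum_ss_jw_j\psi(\langle s,w\rangle)$ does not depend on $j$. Thus (3) reduces to the single equation

$$\rho=\beta\sum_s|\langle s,w\rangle|\,\sigma\big(-3\rho|\langle s,w\rangle|/b\big),$$

which does not depend on $w$. By continuity it has a solution in $(0,\rho_0]$, and this solution is at least $2\rho_0\sigma(-3\rho_0)$.

Similarly, $o$ has weight $-\tau/b$ in every attribute, where $\tau=\frac32\beta Z\,\sigma(-3\tau)=3\rho_0\sigma(-3\tau)$.

Hence $f(p_{uv})=\rho(\xi_u+\xi_v)-\tau$, where $\xi_v=\langle c_v,w\rangle/b$ for the codeword $w$ chosen in the group of $v$. This equals 1 on $I$ and is at most $1/10$ elsewhere. By part (3), the selection is good. □

## D PROOF OF THEOREM 5

**Part (a).** We use parts (1)–(3) of Appendix C. Let $V$ be the vertex set, $R=4\lceil\sqrt k\rceil$ and $h=2/R$.

**(1) Strings.** Choose strings $[v]\in\{\pm1\}^b$ whose entries at a uniformly random position are 4-wise independent uniform signs. They can be built in polynomial time with $b=O(|V|^2)$ [1]. Repeat all positions equally often until $b\ge100|V|/h$.

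Consider the convex set of vectors $(\langle w,[v]\rangle/b)_{v\in V}$ with $w\in[-1,1]^b$. By (7), its support function in direction $a$ is at least $|a|/\sqrt3$. So it contains the ball of radius $1/\sqrt3$. In particular, it contains $h$ times the indicator vector of $I$, whose norm is $h\sqrt k\le1/2$.

An extreme point of the preimage of this vector has at most $|V|$ coordinates other than $\pm1$. Rounding these to the nearest sign gives $w\in\{\pm1\}^b$ for which $\xi_v=\langle w,[v]\rangle/b$ is $h\pm h/100$ on $I$ and $0\pm h/100$ elsewhere.

**(2) Training table and repairs.** Take $R$ positive tuples with all values $+1$, and $R$ negative tuples with all values $-1$. CR negates every cell of these tuples. Add three unchanged negative tuples $(O,O,O)$, and then the twin. Pad with private tuples to $n=\lceil17R/\lambda\rceil$.

Put $\rho_0=\beta bR/2=R/(6\lambda n)$, which lies in $[1/108,1/102]$.

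**(3) A good selection.** In each part, repair the positions $j$ with $w_j=-1$. Then (3) is solved by giving the value $x\in\{\pm1\}$ in position $j$ the weight $\rho xw_j/b$, and giving $o$ the weight $-\tau/b$, where

$$\rho=2\rho_0\,\sigma(-3\rho),\qquad\tau=3\beta b\,\sigma(-3\tau)=3h\rho_0\,\sigma(-3\tau).$$

The criterion of Appendix C applies, and $h\rho_0/3\ge1/(1296\sqrt k)$. This is at least $\gamma$ when $\nu\le c\ln(2/\varepsilon)/\gamma^2$ for small $c$, because $k\le2\nu/r$. This proves (a).

**Part (b).** For a selection $w\in\{0,1\}^d$, let $K_w(t,i)$ be the fraction of attributes on which $t$ agrees with the $i$-th training tuple. Here $t$ ranges over training and validation tuples. The matrix $K_w$ is an average of $d$ agreement matrices with entries in $\{0,1\}$, one per attribute. It extends affinely to $w\in[0,1]^d$.

For a matrix $E$ of this shape, let $\mathrm{rms}(E)$ be the root mean square of its $n\times n$ training block. Define

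$$[\![E]\!]=\frac{\mathrm{rms}(E)}\lambda+\frac1n\sum_i\mathrm{top}\big((E(u,i))_{u\in\mathcal C}\big).$$

If all entries of $E$ are $s$-subgaussian, then (F2) gives $\mathbb E[\![E]\!]\le sW'$, where $W'=1/\lambda+\sqrt{2\ln(2/\varepsilon)}$.

**(1) Stability.** Take two selections with matrices $K,K'$ and scores $f,f'$. Let $\alpha_i=y_i\sigma(-y_if(t_i))$, define $\alpha'$ likewise, and put $v=\alpha-\alpha'$ and $E=K-K'$. By (1),

$$f-f'=\frac{K'v+E\alpha}{\lambda n}.$$

As in (S4), $4v_i^2\le-v_i(f(t_i)-f'(t_i))$. Sum over $i$, and use that the training block of $K'$ is positive semidefinite. This gives $|v|/\sqrt n\le\mathrm{rms}(E)/(4\lambda)$.

For a validation tuple $u$, the same identity gives

$$\lambda|f(u)-f'(u)|\le\frac{|v|}{\sqrt n}+\frac1n\sum_i|E(u,i)|.$$

Hence $\mathrm{top}(f-f')\le[\![E]\!]/\lambda$ on $\mathcal C$.

**(2) Algorithm.** Let $k=\lceil(10W'/(\lambda\gamma))^2\rceil$ and $\zeta=W'/\sqrt k\le\lambda\gamma/10$. If $d\le k$, list all selections.

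Otherwise, sample $k$ attributes uniformly with replacement. For each of the $2^k$ choices of a dirty or repaired version for the samples, do the following.

1. Let $G$ be the average of the $k$ corresponding agreement matrices.
2. Minimize the convex function $[\![K_w-G]\!]$ over $w\in[0,1]^d$ to within $\zeta$.
3. Round the coordinates of $w$ independently and without bias, and list the result $\hat w$.

**(3) Correctness.** Consider the choice that agrees with an optimal selection $w^*$. By Hoeffding's lemma, the entries of $G-K_{w^*}$ are subgaussian with parameter $1/(2\sqrt k)$. Given $w$, so are the entries of $K_{\hat w}-K_w$, since $d>k$.

We also have $[\![K_w-G]\!]\le[\![K_{w^*}-G]\!]+\zeta$. By the triangle inequality, $\mathbb E[\![K_{\hat w}-K_{w^*}]\!]\le2.5\zeta$. So with probability at least $2/3$, this quantity is at most $7.5\zeta<0.9\lambda\gamma$. Stability and (F3) complete the proof. □
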